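# Multiplier curves and the best sufficient condition obtainable from Ginchev derivatives in finite-dimensional multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Rahmo, Stasiak and Studniarski obtained higher-order optimality conditions in terms of lower and upper Ginchev derivatives for a polyhedral ordering cone. We replace the rows of the matrix defining that cone by multipliers which vary with the distance from the reference point. For a finite-dimensional domain, this gives a sufficient condition for strict local Pareto minimality of any order, with arbitrary closed convex ordering and constraint cones and without differentiability. If the range spaces are also finite-dimensional, the condition holds exactly when every problem with the same Ginchev derivatives has such a minimizer, and it yields the best growth constant common to these problems. If, in addition, the cones are semialgebraic, finite sums of rational powers suffice as multipliers, and for a solid ordering cone we also prove a necessary condition for weak minimizers.

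**Keywords** Vector optimization · Ginchev derivatives · Non-polyhedral cone · Multiplier curve · Strict minimizer

## 1 Introduction

The work on strict local Pareto minimizers that is closest to ours is of three kinds.

1. Characterizations through a nonlinear scalarization, such as those of Ginchev [8] and, at order two, Ivanov [11]. They allow general cones, but they differentiate a composite function, such as the distance of the objective values from a cone. This derivative still has to be found from the data.
2. Conditions on the derivatives of the objective or of its components [15–17, 19]. Rahmo, Stasiak and Studniarski [16] treat a cone $\{z:Az\ge0\}$ by means of the lower and upper Ginchev derivatives of $Af$. Their theorems require all components to vanish to a common order, and the constraint enters only through its first derivative.
3. Second-order conditions for smooth problems, in which an additional term accounts for the curvature of a non-polyhedral set [2, 4, 13].

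We determine exactly how much the derivatives of the second kind guarantee about the derivative of the first kind. The answer contains curvature terms of every order. In the simplest case, one takes a curve $\lambda_0+t\lambda_1+\dots+t^\nu\lambda_\nu$ in the dual cone and adds up the lower derivatives of $\langle\lambda_j,f\rangle$ of order $\nu-j$, as in the Leibniz formula. Our results are the following.

- Theorem 2 extends the sufficient condition [16, Theorem 2] to arbitrary closed convex cones in normed spaces, the domain being finite-dimensional. The improvement is strict even for polyhedral cones.
- Theorem 3, the main result, shows that in finite dimensions no weaker sufficient condition and no better growth constant can be obtained from the same derivatives. These may be the derivatives of all linear combinations of the data, of all orders and in all tangent directions.
- Theorem 4 describes the multipliers needed for semialgebraic and polyhedral cones. Theorem 5 shows that the condition is necessary for an individual continuous problem under a regularity assumption. Both are finite-dimensional.
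- Theorem 1 extends the necessary condition [16, Theorem 1] to semialgebraic cones in finite dimensions and to components of different orders. We do not claim that it is best possible.

The idea of judging a condition by a whole class of perturbed problems is found in [14]. At order two, our duality is related to the conjugacy of second epi-derivatives [18, Chap. 13].

Sections 2 and 3 collect the tools, and Sect. 4 introduces the problem and the multiplier curves. Necessary conditions are treated in Sect. 5, sufficient conditions in Sect. 6, and the exactness of the latter in Sect. 7.

## 2 Lower and upper Ginchev derivatives

Let $X$ be a real normed space and $0\in C\subset X$. The reference point is always $0$. Let $\Sigma$ be the set of unit vectors in the contingent cone to $C$ at $0$. For $y\in\Sigma$, the sets
$$N(y,\delta):=\{x\in C:\ 0<\|x\|<\delta,\ \|x/\|x\|-y\|<\delta\},\qquad\delta>0,$$
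are nonempty. We denote convergence along them by $x\to_y0$.

**Definition 1** [7, 16] The *lower Ginchev derivatives* of $\varphi:C\to\mathbb R$ at $y\in\Sigma$ are
$$\varphi_-^{(k)}(y):=\liminf_{\substack{(t,u)\to(0^+,y)\\ tu\in C}}\frac{k!}{t^k}\Big(\varphi(tu)-\sum_{j<k}\frac{t^j}{j!}\varphi_-^{(j)}(y)\Big),\qquad k=0,1,\dots$$
Each is defined as long as the preceding ones are finite. The *upper* derivatives are $\varphi_+^{(k)}:=-(-\varphi)_-^{(k)}$.

We also use the quotients of Studniarski [20],
$$d_-^k\varphi(y):=\liminf_{x\to_y0}\frac{\varphi(x)}{\|x\|^k},\qquad d_+^k\varphi:=-d_-^k(-\varphi).$$
In [16] the limits are not restricted to $C$. The restriction can only increase $d^k_-$ and decrease $d^k_+$, and it has no effect if $0\in\operatorname{int}C$.

**Proposition 1** *The lower Ginchev derivatives of $\varphi$ at $y$ and the numbers $d_-^k(\varphi-b)(y)$, where $b\in\mathbb R$ and $k\ge0$, determine each other.*

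*Proof* We have $\varphi_-^{(0)}(y)=d_-^0\varphi(y)$. For $k\ge1$, the number $d_-^k(\varphi-b)(y)$ is $+\infty$ if $b<\varphi_-^{(0)}(y)$ and $-\infty$ if $b>\varphi_-^{(0)}(y)$. So let $b=\varphi_-^{(0)}(y)$ be finite, and put $m_k:=d_-^k(\varphi-b)(y)$.

Since $\|tu\|/t\to1$, we have $\varphi_-^{(k)}(y)=k!\,m_k$ for $k\ge1$, up to and including the first $k$ with $m_k\ne0$. All later $m_j$ are infinite and have the sign of this $m_k$. If $m_k$ is infinite, the Ginchev sequence ends there.

Suppose that $m_k$ is finite, and let $x_n\to_y0$ realize it. As $m_k\neq0$, for large $n$ we can choose $t_n>0$ with
$$(\varphi(x_n)-b)/t_n^k=m_k-\|x_n\|^{1/2},$$
and then $t_n/\|x_n\|\to1$. The pairs $(t_n,x_n/t_n)$ show that $\varphi_-^{(k+1)}(y)=-\infty$. The sequence therefore ends without giving further information. $\square$

## 3 Flags and semialgebraic curves

We shall have to satisfy uncountably many asymptotic inequalities along one sequence. The tool is a form of the lexicographic description of totally ordered vector spaces [10]; compare also [6].

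A *flag* in a Euclidean space is an orthonormal system $e=(e_1,\dots,e_r)$, $r\ge0$. For $\varepsilon>0$, put
$$H(e,\varepsilon):=\Big\{\sum_{j=1}^r a_je_j:\ a_1>0,\ \ 0<a_{j+1}<\varepsilon a_j\ \ (1\le j<r)\Big\},$$
with $H(e,\varepsilon):=\{0\}$ if $r=0$.

**Proposition 2** (a) *Each linear function has constant sign on $H(e,\varepsilon)$ for sufficiently small $\varepsilon$.*

(b) *For each ultrafilter $\mathcal U$ on $\mathbb R^d$ there is a flag $e$ such that $H(e,\varepsilon)\in\mathcal U$ for all $\varepsilon>0$.*

*Proof* (a) The sign is that of the first nonzero value of the function on $e_1,\dots,e_r$. It is zero if there is no such value.

(b) We use induction on $d$. If $\{0\}\in\mathcal U$, take $r=0$. Otherwise, let $e_1$ be the limit of $\zeta/\|\zeta\|$ along $\mathcal U$, and let $\pi$ be the orthogonal projection onto $e_1^\perp$. Every set $\{\zeta:\|\pi\zeta\|<\varepsilon\langle e_1,\zeta\rangle\}$ belongs to $\mathcal U$. It suffices to append to $e_1$ a flag for the image of $\mathcal U$ under $\pi$. $\square$

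**Corollary 1** *Let $E$ be a finite-dimensional space, $\mathcal U$ an ultrafilter on a set $\Omega$, and $A_1,A_2,\ldots\in\mathcal U$. Let $t:\Omega\to(0,\infty)$ and $z:\Omega\to E$. There are $\omega_n\in A_n$ with the following property. For every $v\in E^*$ and every real polynomial $P$, the sign of $\langle v,z\rangle-P(t)$ at $\omega_n$ is eventually the sign that it has on a set belonging to $\mathcal U$.*

*Proof* Let $e^N$ be a flag for the image of $\mathcal U$ under $\zeta^N:=(z,1,t,\dots,t^N)$. Choose $\omega_n\in A_n$ with $\zeta^N(\omega_n)\in H(e^N,1/n)$ for all $N\le n$. The expression in question is linear in $\zeta^N$ if $N\ge\deg P$, so Proposition 2(a) applies. $\square$

We use the following standard facts [3, 5].

- Projections of semialgebraic sets are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic subset of $(0,\infty)$ accumulating at $0$ contains an interval $(0,\delta)$.
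- For small $t>0$, a semialgebraic function of $t$ is continuous, is constant or strictly monotone, and is the sum of a convergent Puiseux series $\sum_{j\ge j_0}c_jt^{j/q}$.
- The points near which a semialgebraic set is a $C^2$ manifold form a dense subset with finitely many components.

## 4 Multiobjective optimization

Let $Z,Y$ be real normed spaces, and let $Q\subset Z$ and $D\subset Y$ be closed convex cones. Let $f:C\to Z$ be arbitrary and $g:C\to Y$ continuous. We consider the problem
$$\min\nolimits_Q\{f(x):x\in S\},\qquad S:=\{x\in C:-g(x)\in D\},\tag{1}$$
and assume that $0\in S$. Throughout, $\nu$ is a positive integer.

**Definition 2** [12, 16] The point $0$ is

(a) a *weak local Pareto minimizer* if $f(x)-f(0)\notin-\operatorname{int}Q$ for all $x\in S$ near $0$;

(b) a *strict local Pareto minimizer of order $\nu$* if, for some $\alpha>0$,
$$\operatorname{dist}(f(x)-f(0),-Q)\ge\alpha\|x\|^\nu\quad\text{for all }x\in S\text{ near }0.\tag{2}$$

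Put $E:=Z\times Y$ and $F(x):=(f(x)-f(0),g(x))$. With $Q^*,D^*$ denoting the dual cones, let
$$W:=Q^*\times D^*,\qquad B:=\{(\lambda,\mu)\in W:\|\lambda\|\le1\}.$$
The two components of $w\in E^*$ are always denoted by $\lambda$ and $\mu$. For $z=(z',z'')\in E$, let $\Phi(z):=\operatorname{dist}(z',-Q)$ if $z''\in-D$, and $\Phi(z):=+\infty$ otherwise. If $w\in B$, $z''\in-D$ and $q\in Q$, then $\langle w,z\rangle\le\langle\lambda,z'+q\rangle\le\|z'+q\|$. Hence
$$\langle w,z\rangle\le\Phi(z)\qquad(w\in B,\ z\in E).\tag{3}$$

The growth constant in a direction $y\in\Sigma$ is
$$\gamma_\nu(F;y):=\liminf_{x\to_y0}\frac{\Phi(F(x))}{\|x\|^\nu}.$$
If $\dim X<\infty$, compactness of the unit sphere gives
$$\liminf_{C\setminus\{0\}\ni x\to0}\frac{\Phi(F(x))}{\|x\|^\nu}=\min_{y\in\Sigma}\gamma_\nu(F;y),\tag{4}$$
where $\min\emptyset=+\infty$. Strict minimality of order $\nu$ means that this number is positive. This observation underlies the characterizations of the first kind in Sect. 1.

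Fix a set $L=-L\subset E^*$. We regard the Ginchev derivatives of the functions $\langle v,F\rangle$, $v\in L$, as known. For example, $L$ may consist of the rows of $A$, the coordinates of $Y$ and their negatives, or it may be all of $E^*$.

**Definition 3** A *lower bound of order $k$* at $y\in\Sigma$ is a pair $(v,P)$, where $v\in L$, $P(t)=b+ct^k$ with $b,c\in\mathbb R$, and
$$c<d_-^k(\langle v,F\rangle-b)(y).$$
The pair $(v,P)$ is an *upper bound* if $(-v,-P)$ is a lower bound.

By Proposition 1, the bounds carry exactly the same information as the known derivatives. For each lower bound, $\langle v,F(x)\rangle>P(\|x\|)$ on some $N(y,\delta)$.

**Definition 4** Let $(v_s,P_s)$ be finitely many lower (upper) bounds at $y$. Let $\eta_s(t)\ge0$ be arbitrary functions of small $t>0$, called *weights*. Put
$$w(t)=\sum_s\eta_s(t)v_s,\qquad P(t)=\sum_s\eta_s(t)P_s(t).\tag{5}$$
Then $P$ is a *lower (upper) estimate* at $y$ for the curve $w$. We call $w$ a *multiplier curve* if its values lie in $W$, and we define
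$$\beta_\nu(y):=\sup\Big\{\liminf_{x\to_y0}\frac{P(\|x\|)}{\|x\|^\nu}:\ P\text{ is a lower estimate at }y\text{ for a curve in }B\Big\}.$$

The zero curve shows that $\beta_\nu(y)\ge0$. This number depends on $F$ only through the known derivatives.

## 5 Necessary optimality conditions

In the next theorem, one multiplier curve serves all orders up to a given one. No lower-order derivative is required to vanish.

**Theorem 1** *Let $\dim E<\infty$, let $Q$ and $D$ be semialgebraic, and let $\operatorname{int}Q\ne\emptyset$. Suppose that $0$ is a weak local Pareto minimizer for (1). Then for every $y\in\Sigma$ and every integer $N\ge0$ there is a nonvanishing semialgebraic multiplier curve such that each of its upper estimates at $y$ formed from bounds of order at most $N$ is positive for small $t$.*

*Proof* Use Euclidean norms on $E$ and $E^*$. Take $x_n\to_y0$, and put $t_n:=\|x_n\|$ and $z_n:=F(x_n)$. For large $n$, either $z_n'\notin-\operatorname{int}Q$ or $z_n''\notin-D$. By separation, some unit vector $w_n\in W$ satisfies $\langle w_n,z_n\rangle\ge0$.

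Write $\zeta(t,z):=(z,1,t,\dots,t^N)$. Apply Proposition 2(b) to the image of a free ultrafilter on $\mathbb N$ under $n\mapsto\zeta(t_n,z_n)$. We obtain a flag $e$ such that each $H(e,\varepsilon)$ contains $\zeta(t_n,z_n)$ for infinitely many $n$. Thus, for every $\varepsilon>0$, the semialgebraic system
$$0<t<\varepsilon,\quad\zeta(t,z)\in H(e,\varepsilon),\quad w\in W,\quad\|w\|=1,\quad\langle w,z\rangle\ge0$$
has a solution. Choose one depending semialgebraically on $\varepsilon$. The function $t(\varepsilon)$ is positive and tends to zero, so it is continuous and strictly increasing near $0$. Taking $t$ as the parameter, we get semialgebraic curves $z(t)$ and $w(t)$.

Let $(v_s,P_s)$ be an upper bound of order at most $N$. The expression $P_s(t)-\langle v_s,z\rangle$ is linear in $\zeta(t,z)$, and it is positive at $(t_n,z_n)$ for large $n$. By Proposition 2(a), it is positive on $H(e,\varepsilon)$ for small $\varepsilon$, and hence at $(t,z(t))$ for small $t$. In a representation (5) of $w(t)\neq0$, some weight is positive. Therefore $P(t)>\langle w(t),z(t)\rangle\ge0$. $\square$

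**Remark 1** To recover [16, Theorem 1], apply the theorem with $S$ in place of $C$ and with $Y=\{0\}$. The directions considered there are tangent to $S$, by [16, (46)]. If the conclusion of that theorem failed at an order $k\ge0$, then for some $c>0$ every row $a_i$ of $A$ would give an upper bound $(a_i,-ct^k)$. Every nonvanishing curve in $Q^*=\operatorname{cone}\{a_i\}$ would then have a negative upper estimate.

**Example 1** Let $C=\mathbb R$, $Y=\{0\}$, $L=\mathbb R^3$ and
$$-Q=\{z\in\mathbb R^3:\ z_1\ge0,\ z_3\ge0,\ z_2^2\le z_1z_3\}.$$
Then $\lambda\in Q^*$ if and only if $\lambda_1+\lambda_2s+\lambda_3s^2\le0$ for all real $s$. Let $f(0)=0$ and
$$f(x)=\big(|x|,\ x^2(3+\sin\tfrac1x),\ |x|^3(a+\cos\tfrac1x)\big).$$

For $a=18$, the coordinate bounds confine $(z_1/t,z_2/t^2,z_3/t^3)$ to a box slightly larger than $\{1\}\times[2,4]\times[17,19]$. All such $z$ lie in $-\operatorname{int}Q$. For any nonvanishing multiplier curve, the maximum of $\langle\lambda(t),z\rangle$ over these $z$ is therefore a negative upper estimate. By Theorem 1, the point $0$ is not a weak minimizer.

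For $a=2$, we have $f_2^2\ge f_1f_3$, so $0$ is a weak minimizer. A constant $\lambda\in Q^*\setminus\{0\}$ has either $\lambda_1<0$, or $\lambda_1=\lambda_2=0>\lambda_3$. In both cases $d_+^3\langle\lambda,f\rangle(\pm1)<0$. Hence the curve in Theorem 1 cannot always be taken constant.

## 6 Sufficient optimality conditions

In this section the cones need not be semialgebraic, pointed or solid, and $Z,Y$ may have infinite dimension.

**Theorem 2** *We have $\gamma_\nu(F;y)\ge\beta_\nu(y)$ for every $y\in\Sigma$. If $\dim X<\infty$ and*
$$\beta_\nu(y)>0\quad\text{for all }y\in\Sigma,\tag{6}$$
*then $0$ is a strict local Pareto minimizer of order $\nu$ for (1), and (2) holds for every positive $\alpha<\inf_\Sigma\beta_\nu$.*

*Proof* Let $P$ be a lower estimate at $y$ for a curve $w$ in $B$. By (3) and (5), on some $N(y,\delta)$ we have
$$\Phi(F(x))\ge\langle w(\|x\|),F(x)\rangle\ge P(\|x\|).$$
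This proves the inequality. The rest follows from (4). $\square$

The next two corollaries are explicit special cases with $L=E^*$.

**Corollary 2** *Let $\dim X<\infty$. Suppose that for every $y\in\Sigma$ there are an integer $k\ge0$ and a multiplier curve $w(t)=\sum_{j=0}^kt^jw_j$ such that*
$$\sum_{j=0}^kd_-^{k-j}\langle w_j,F\rangle(y)>0,\tag{7}$$
*with no term equal to $-\infty$. If $k>\nu$, suppose also that $\lambda(t)=O(t^{k-\nu})$. Then $0$ is a strict local Pareto minimizer of order $\nu$.*

*Proof* Choose real numbers $c_j<d_-^{k-j}\langle w_j,F\rangle(y)$ with positive sum. Give the lower bounds $(w_j,c_jt^{k-j})$ the weights $\varepsilon t^{\nu-k+j}$. For small $\varepsilon>0$, the resulting curve $\varepsilon t^{\nu-k}w(t)$ lies in $B$. Its lower estimate is $\varepsilon t^\nu\sum_jc_j$. $\square$

**Remark 2** Constant curves already give [16, Theorem 2]. If condition $(A_k)$ of that theorem holds at $y$, then (7) holds with $w=(a_i,0)$ for some row $a_i$ of $A$. In the remaining directions, the Hadamard derivative $dg(0;y)$ lies outside $-\operatorname{cl}\operatorname{cone}(D+g(0))$. Separation gives $\mu\in D^*$ with $\langle\mu,g(0)\rangle=0$ and $\langle\mu,dg(0;y)\rangle>0$. Then (7) holds with $k=1$ and $w=(0,\mu)$.

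**Remark 3** Let $F$ be twice differentiable, $w_0\circ F'(0)=0$ and $\langle\mu_0,g(0)\rangle=\langle\mu_1,g(0)\rangle=0$. For $k=2$, the sum in (7) is
$$\tfrac12\langle w_0,F''(0)(y,y)\rangle+\langle w_1,F'(0)y\rangle+\langle\mu_2,g(0)\rangle .$$
The last two terms play the role of the curvature term in [4, 13].

**Corollary 3** *Let $\dim X<\infty$, let $A$ be a continuous linear map from $Z$ to the symmetric $p\times p$ matrices, and let $Q=\{z:Az\succeq0\}$. Put $G:=A(f-f(0))$. Suppose that for each $y\in\Sigma$ there are nonnegative integers $k_0,\dots,k_p$ with $k_{ij}:=k_0+k_i+k_j\le\nu$ such that:*

(a) *the intervals $[d_-^{k_{ij}}G_{ij}(y),\,d_+^{k_{ij}}G_{ij}(y)]$ have finite endpoints;*

(b) *no symmetric matrix with entries in these intervals is negative semidefinite.*

*Then $0$ is a strict local Pareto minimizer of order $\nu$.*

*Proof* The symmetric matrices $M$ with entries in these intervals form a compact box. Separation gives $\Lambda\succeq0$ such that $\operatorname{tr}(\Lambda M)$ has a positive minimum on the box. The matrices $\Lambda(t):=(t^{\nu-k_{ij}}\Lambda_{ij})$ are congruent to $\Lambda$, so $(A^*\Lambda(t),0)$ is a multiplier curve. By superadditivity of lower limits, its sum (7) with $k=\nu$ is at least that minimum. $\square$

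**Example 2** In Example 1, let $a=2$. The curve $\lambda(t)=(-4t^2,4t,-1)$ lies in $Q^*$. For $y=\pm1$ and $k=3$, the sum (7) is
$$-d_+^3f_3(y)+4d_-^2f_2(y)-4d_+^1f_1(y)=-3+8-4>0.$$
Thus $0$ is a strict minimizer of order three, although it is a strict local *maximizer* of $\langle\lambda,f\rangle$ for every constant $\lambda\in Q^*\setminus\{0\}$.

**Example 3** Let $Q=\{z\in\mathbb R^4:Az\ge0\}$, where the rows $a_1,\dots,a_4$ are the coordinate vectors and $a_5=a_1+a_2+a_3-a_4$. Let $C=\mathbb R$, $Y=\{0\}$, $L=\{\pm a_i\}$, $f(0)=0$ and
$$f(x)=|x|\,\big(1+2\sin\tfrac1x,\ 1-2\sin\tfrac1x,\ -2,\ 0\big).$$
The first lower Ginchev derivative of $Af$ at $y=\pm1$ is $(-1,-1,-2,0,0)$, so [16, Theorem 2] does not apply at any order. However, the multiplier $a_1+a_2=a_5+a_4+(-a_3)$ has the lower estimate $(2-\varepsilon)t$ for every $\varepsilon>0$. By Theorem 2, the point $0$ is a strict minimizer of order one. Only the lower and upper derivatives of $Af$ have been used.

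## 7 Exactness of the sufficient conditions

In this section $X,Z,Y$ are finite-dimensional, and $L$ contains bases of $Z^*\times\{0\}$ and of $\{0\}\times Y^*$. The set $L$ may be uncountable.

Consider a second problem of the form (1), with the same $C,Q,D$ and with data $\tilde F$. We write $\tilde F\sim F$ if $\tilde F(0)=F(0)$ and, for all $v\in L$, the functions $\langle v,\tilde F\rangle$ and $\langle v,F\rangle$ have the same lower and upper Ginchev derivatives of all orders at all points of $\Sigma$.

**Lemma 1** *Let $y\in\Sigma$ and $\beta_\nu(y)<\infty$. There are sequences $x_n\to_y0$ and $z_n\in E$ such that, with $t_n:=\|x_n\|$,*
$$\limsup_n\Phi(z_n)/t_n^\nu\le\beta_\nu(y),\tag{8}$$
$$\liminf_n\frac{\langle v,z_n\rangle-b}{t_n^k}\ge d_-^k(\langle v,F\rangle-b)(y)\qquad(v\in L,\ b\in\mathbb R,\ k\ge0).\tag{9}$$

*Proof* Let $\mathcal B=\{(v_s,P_s)\}$ be a finite set of lower bounds at $y$, let $\delta>0$ and let $a>\beta_\nu(y)$. Put
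$$\Pi(t):=\{z:\langle v_s,z\rangle>P_s(t)\text{ for all }s\},$$
$$\mathcal A(\mathcal B,\delta,a):=\{(x,z):\ x\in N(y,\delta),\ z\in\Pi(\|x\|),\ \Phi(z)<a\|x\|^\nu\}.$$

We claim that the last set is nonempty. Suppose otherwise. After decreasing $\delta$, we have $F(x)\in\Pi(\|x\|)$ on $N(y,\delta)$. Fix $t=\|x\|$ with $x\in N(y,\delta)$. The nonempty convex sets $\Pi(t)$ and $\{\Phi<at^\nu\}$ are disjoint, so there is $w\ne0$ whose infimum on the first is at least its supremum on the second. Finiteness of that supremum forces $w\in W$, and the supremum is then $at^\nu\|\lambda\|$.

The closure of $\Pi(t)$ is defined by the corresponding weak inequalities. Linear programming duality therefore gives $\eta_s\ge0$, not all zero, with
$$w=\sum_s\eta_sv_s,\qquad\sum_s\eta_sP_s(t)\ge at^\nu\|\lambda\|.$$
Increase the coefficient $c$ of each $P_s$ slightly, independently of $t$, so as to obtain lower bounds $(v_s,\hat P_s)$. Then $\sum_s\eta_s\hat P_s(t)>at^\nu\|\lambda\|$. Rescale the weights so that this sum equals $at^\nu$. After rescaling, $w\in B$. Doing this for every such $t$, and taking zero weights for other $t$, we get $\beta_\nu(y)\ge a$. This contradiction proves the claim.

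The sets $\mathcal A(\mathcal B,\delta,a)$ thus form a filter base. Extend it to an ultrafilter, and apply Corollary 1 with $A_n:=\mathcal A(\emptyset,1/n,\beta_\nu(y)+1/n)$. The resulting sequence satisfies $x_n\to_y0$ and (8). For every lower bound $(v,P)$ it also satisfies $\langle v,z_n\rangle>P(t_n)$ eventually, which gives (9). $\square$

**Theorem 3** *Under the assumptions of this section, for arbitrary closed convex cones $Q,D$ and every $y\in\Sigma$,*
$$\beta_\nu(y)=\min\{\gamma_\nu(\tilde F;y):\ \tilde F\sim F\}.\tag{10}$$
*If $F$ is continuous, the minimum is attained at a continuous $\tilde F$. Consequently, (6) holds if and only if $0$ is a strict local Pareto minimizer of order $\nu$ for every problem with $\tilde F\sim F$.*

*Proof* By Proposition 1, equivalent problems have the same $\beta_\nu$. Theorem 2 thus gives $\gamma_\nu(\tilde F;y)\ge\beta_\nu(y)$. It remains to construct a minimizing $\tilde F$ when $\beta_\nu(y)<\infty$.

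*Step 1: preparation.* Take $x_n,z_n$ from Lemma 1. Passing to a subsequence, we may assume that $t_1<1$, that $t_{n+1}\le t_n/2$, and that one of the following cases occurs:

- (A) $F$ is continuous at every $x_n$;
- (B) $F$ is continuous at no $x_n$.

For $v\in L$, $b\in\mathbb R$ and $k\ge0$, write
$$q(x,z):=(\langle v,z\rangle-b)/\|x\|^k.$$
In case (A), apply Corollary 1 to $(t_n,F(x_n))$, using a free ultrafilter on $\mathbb N$ and the tails of $\mathbb N$. Along a further subsequence, the sign of $q(x_n,F(x_n))-c$ is eventually constant for all $v,b,k,c$. Hence we may assume that
$$q(x_n,F(x_n))\text{ converges in }[-\infty,+\infty]\text{ for all }v,b,k.\tag{11}$$

Let $U_n$ be the intersection of $C$ with an open ball about $x_n$ of radius at most $t_n/(4n)$. Take the ball so small that $F$ in case (A), or $g$ in case (B), varies on $U_n$ by at most $\rho_n:=t_n^n$. The sets $U_n$ are disjoint and accumulate only at $0$. Any points $\xi_n\in U_n$ satisfy $\xi_n\to_y0$ and $\|\xi_n\|/t_n\to1$. Therefore:

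(†) Along any subsequence, the lower limit of $q(\xi_n,\zeta_n)$ is unchanged if $\xi_n$ is moved within $U_n$ or $\zeta_n$ is changed by $O(\rho_n)$.

*Step 2: construction.* In case (A), for even $n$ choose a continuous $\theta_n:C\to[0,1]$ with support in $U_n$ and $\theta_n(x_n)=1$. On $U_n$, put
$$\tilde F(x):=F(x)+\theta_n(x)(z_n-F(x_n)).$$

In case (B), the point $x_n$ is not isolated in $C$. For every $n$, choose $\hat x_n\in U_n\setminus\{x_n\}$. Choose a continuous $\theta_n:C\to[0,1]$ with support in $U_n$ which vanishes near $x_n$ and equals $1$ at $\hat x_n$. Where $\theta_n>0$, put
$$\tilde F(x):=(f(\hat x_n)-f(0),\,g(x))+\theta_n(x)(z_n-F(\hat x_n)).$$
The rest of $U_n$ is an infinite set. On it, let $\tilde g:=g$, and let $\tilde f$ be any map onto an at most countable dense subset of $f(U_n)$.

In both cases, leave $f$ and $g$ unchanged elsewhere. The function $\tilde g$ is continuous away from $0$. By (9) with $k=0$ and the assumption on $L$, we have $z_n''\to g(0)$, so $\tilde g$ is continuous at $0$ as well. If $F$ is continuous, case (A) occurs and $z_n\to F(0)$, so $\tilde F$ is continuous. Since $\tilde F$ takes the value $z_n$ in each modified $U_n$, inequality (8) gives $\gamma_\nu(\tilde F;y)\le\beta_\nu(y)$.

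*Step 3: equality of the derivatives.* For $y'\ne y$, some $N(y',\delta)$ misses all the sets $U_n$. So only the direction $y$ needs attention. Fix $v,b,k$. Let $m$ and $\tilde m$ be the lower limits of $q(x,F(x))$ and $q(x,\tilde F(x))$ as $x\to_y0$.

Every point of $\tilde F(U_n)$ is within $O(\rho_n)$ of the convex hull of $F(U_n)\cup\{z_n\}$. As $q$ is affine in $z$, it follows from (9) and (†) that $\tilde m\ge m$.

For the reverse inequality, take a sequence realizing $m$. If infinitely many of its terms lie outside the modified sets, then $\tilde m\le m$. Otherwise, its terms eventually lie in modified sets $U_n$ with $n\to\infty$.

- In case (A), (†) shows that the limit in (11) is $m$. The points $x_n$ with odd $n$ were not modified, so $\tilde m\le m$.
- In case (B), every point of $F(U_n)$ is within $O(\rho_n)$ of a point of $\tilde F(U_n)$. Again (†) gives $\tilde m\le m$.

By Proposition 1 and the symmetry of $L$, we have $\tilde F\sim F$. This proves (10), and the last assertion follows from (4). $\square$

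The weights in Definition 4 are arbitrary functions. For the usual cones they can be described by finitely many coefficients.

**Theorem 4** *Let $y\in\Sigma$.*

(a) *If $Q,D$ are semialgebraic and the norm of $Z$ is Euclidean, then $\beta_\nu(y)$ is unchanged when the weights are restricted to finite linear combinations of rational powers of $t$.*

(b) *If $Q,D$ are polyhedral, then $\beta_\nu(y)>0$ if and only if some constant weights give a multiplier $w\in W$ and a lower estimate $P$ with one of the following properties: $P(t)\ge at^\nu$ for some $a>0$ and all small $t$; or $\lambda=0$ and $P(t)>0$ for all small $t$.*

*Proof* Let $0<a<\beta_\nu(y)$. There are lower bounds $(v_s,P_s)$ such that, for arbitrarily small $t$, the inequality
$$\sum_s\eta_sP_s(t)>at^\nu\tag{12}$$
has a solution in the convex set $M:=\{\eta\ge0:\sum_s\eta_sv_s\in B\}$.

(a) The set $M$ is semialgebraic. Hence (12) has a semialgebraic solution $\eta(t)\in M$ for all small $t$. Let $\eta^0$ be a relative interior point of $M$, and note that $0\in M$. For a positive integer $N$, consider
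$$(1-t^N)\eta(t)+t^N\eta^0.$$
For some $\varepsilon>0$, the set $M$ contains the ball of radius $\varepsilon t^N$ about this point in $\operatorname{span}M$. The Puiseux coefficients of this curve lie in $\operatorname{span}M$. Discarding the terms with exponent greater than $N+1$ therefore leaves a finite sum which lies in $M$ for small $t$. If $N$ is large, these changes alter the left-hand side of (12) by $o(t^\nu)$. As $a$ was arbitrary, (a) follows; the case $\beta_\nu(y)=0$ is trivial.

(b) Enlarge $M$ by replacing the unit ball of $Z^*$ in the definition of $B$ with a polytope containing it. Then $M$ is the sum of a polytope and a finitely generated cone, and the generators of the cone give multipliers with $\lambda=0$. Whenever (12) is solvable in $M$, either a vertex of the polytope satisfies (12), or a generator has $P(t)>0$. One fixed vertex or generator does so for arbitrarily small $t$. Since its estimate is a polynomial, it does so for all small $t$.

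Conversely, multiply the weights by a small positive constant in the first case, and by $t^\nu/P(t)$ in the second. This gives $\beta_\nu(y)>0$. $\square$

Among solid semialgebraic ordering cones, constant multipliers suffice only for the polyhedral ones.

**Proposition 3** *Let $Y=\{0\}$ and $L=Z^*$. Let $Q$ be semialgebraic and not polyhedral, with $\operatorname{int}Q\neq\emptyset$. There is a polynomial map $f$ on $C=[0,\infty)$ with $f(0)=0$ and $\beta_3(1)>0$ such that, for each $\lambda\in Q^*$, we have $\langle\lambda,f\rangle\le0$ near $0$.*

*Proof* Suppose that the second fundamental form vanished on the $C^2$ part of the boundary of $-Q$. The boundary would then lie in finitely many supporting hyperplanes, and $Q$ would be polyhedral. Hence there are a $C^2$ boundary point $p\neq0$, a tangent vector $h$ at $p$, and $c>0$ such that
$$\operatorname{dist}(p+sh,-Q)\ge cs^2\quad\text{for small }s.$$
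In particular, $p$ and $h$ are linearly independent. Put $f(x):=xp+x^2h$. For every equivalent problem,
$$\tilde f(x)-\tilde f(0)=x(1+o(1))p+x^2(1+o(1))h+o(x^3).$$
The distance of this vector from $-Q$ is at least $(c+o(1))x^3$. By Theorem 3, $\beta_3(1)\ge c$.

If $\lambda\in Q^*$, then $\langle\lambda,p\rangle\le0$. In the case of equality, $\lambda$ is normal at $p$, so $\langle\lambda,h\rangle=0$. Either way, $\langle\lambda,f\rangle\le0$ near $0$. $\square$

The next example shows that fractional powers are needed in Theorem 4(a), and that the assumption on the cones cannot be dropped.

**Example 4** Let $1<\sigma<2$, $C=[0,\infty)$, $Y=\{0\}$, $L=\mathbb R^4$,
$$Q=\{z:\ z_1+z_2s+z_3s^\sigma+z_4s^2\ge0\ \text{ for }0\le s\le1\},\qquad f(x)=(-x^3,3x^2,0,-x).$$
The cone $Q^*$ consists of the moment vectors $(m_0,m_1,m_\sigma,m_2)$ of finite nonnegative measures on $[0,1]$. The curve $(1,t,t^\sigma,t^2)$ has a lower estimate exceeding $t^3/2$, so $\beta_3(1)>0$.

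Any multiplier curve with a positive lower estimate satisfies $3tm_1>t^2m_0+m_2$ for small $t$. Together with $m_1^2\le m_0m_2$, this gives
$$tm_0/3<m_1<3tm_0,\qquad m_2<9t^2m_0.$$
By Hölder's inequality, $m_0^{1-\sigma}m_1^\sigma\le m_\sigma\le m_1^{2-\sigma}m_2^{\sigma-1}$. Hence
$$(t/3)^\sigma\le m_\sigma/m_0\le(3t)^\sigma .$$
For rational $\sigma$ the cone is semialgebraic, and we see that the denominators in Theorem 4(a) cannot be bounded in terms of $\nu$ and the dimensions. For irrational $\sigma$, no finite sums of rational powers will do.

Finally, we give a case in which $F$ itself attains the minimum in (10). Assumption (b) below is a form of $p$-regularity [1, 21]. The use of Brouwer's theorem for continuous data follows Halkin [9].

**Theorem 5** *Let $0\in\operatorname{int}C$, let $F$ be continuous, and let $y\in\Sigma$. Suppose that there are a basis $v_1,\dots,v_\ell\in L$ of $E^*$, an index $0\le r\le\ell$, and positive integers $k_s$ with $k_s=\nu$ for $s>r$, such that:*

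(a) *for all $u$ near $y$ and all $s$, there is a finite limit*
$$\Psi_s(u):=\lim_{(t,u')\to(0^+,u)}t^{-k_s}\langle v_s,F(tu')-F(0)\rangle;$$

(b) *the map $\Psi:=(\Psi_1,\dots,\Psi_r)$ is differentiable at $y$, and $\Psi'(y)$ is surjective;*

(c) *either $\operatorname{span}\{v_1,\dots,v_r\}\supset\{0\}\times Y^*$, or $f$ is Lipschitz near $0$ and $\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(g(x),-D)$ near $0$ for some $\kappa$.*

*Then $\gamma_\nu(F;y)=\beta_\nu(y)$. If these assumptions hold at every $y\in\Sigma$, then (6) is necessary and sufficient for $0$ to be a strict local Pareto minimizer of order $\nu$.*

*Proof* By Theorem 2, we may assume that $\beta_\nu(y)<\infty$. Take $t_n,z_n$ from Lemma 1. Applying (9) to $\pm v_s$, we get
$$t_n^{-k_s}\langle v_s,z_n-F(0)\rangle\to\Psi_s(y)\quad\text{for all }s.\tag{13}$$
Let $R$ be a linear right inverse of $\Psi'(y)$. For $a\in\mathbb R^r$ near $0$, define
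$$h_n(a):=\big(t_n^{-k_s}\langle v_s,F(t_n(y+Ra))-z_n\rangle\big)_{s\le r}.$$
These maps are continuous. By (a) and (13), they converge uniformly on a small closed ball to
$$\Psi(y+Ra)-\Psi(y)=a+o(\|a\|).$$
So, for each small $\varepsilon>0$ and all large $n$, the map $a\mapsto a-h_n(a)$ sends the closed $\varepsilon$-ball into itself. Brouwer's theorem gives zeros $a_n$ of $h_n$ with $a_n\to0$.

Put $\xi_n:=t_n(y+Ra_n)$, or $\xi_n:=t_ny$ if $r=0$. The functionals $v_1,\dots,v_r$ vanish at $F(\xi_n)-z_n$. By (a) and (13), the others take values $o(t_n^\nu)$ there. Thus
$$F(\xi_n)=z_n+o(t_n^\nu).$$
Also, $z_n''\in-D$ for large $n$, by (8).

Under the first alternative in (c), we have $g(\xi_n)=z_n''$, so $\xi_n\in S$. Under the second, we can move $\xi_n$ into $S$ by a step of size $o(t_n^\nu)$, which changes $f$ by $o(t_n^\nu)$. In both cases we obtain feasible points $\xi_n\to_y0$ with $\|\xi_n\|/t_n\to1$ and
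$$\Phi(F(\xi_n))\le\Phi(z_n)+o(t_n^\nu).$$
Now (8) gives $\gamma_\nu(F;y)\le\beta_\nu(y)$, and Theorem 2 gives the reverse inequality. The last assertion follows from (4). $\square$

**Remark 4** If $\nu=2$, $L=E^*$ and $F$ is twice differentiable at $0$, then (a) and (b) can always be arranged. Take $v_{r+1},\dots,v_\ell$ to be a basis of the annihilator of the range of $F'(0)$, and $k_s=1$ for $s\le r$. At higher orders, (b) is a real restriction.

## References

1. Avakov, E.R.: Extremum conditions for smooth problems with equality-type constraints. USSR Comput. Math. Math. Phys. **25**(3), 24–32 (1985)
2. Benko, M., Gfrerer, H., Ye, J.J., Zhang, J., Zhou, J.: Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems. arXiv:2203.10015
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
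4. Bonnans, J.F., Cominetti, R., Shapiro, A.: Second order optimality conditions based on parabolic second order tangent sets. SIAM J. Optim. **9**, 466–492 (1999)
5. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
6. Dudík, M., Schapire, R.E., Telgarsky, M.: Convex analysis at infinity: an introduction to astral space. arXiv:2205.03260
7. Ginchev, I.: Higher order optimality conditions in nonsmooth optimization. Optimization **51**, 47–72 (2002)
8. Ginchev, I.: Higher-order conditions for strict efficiency. Optimization **60**, 311–328 (2011)
9. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
10. Hausner, M., Wendel, J.G.: Ordered vector spaces. Proc. Amer. Math. Soc. **3**, 977–982 (1952)
11. Ivanov, V.I.: Second-order optimality conditions in cone-constrained vector optimization with arbitrary nondifferentiable functions. arXiv:1411.4382
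12. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**, 264–284 (2002)
13. Kawasaki, H.: An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Program. **41**, 73–96 (1988)
14. Levitin, E.S., Milyutin, A.A., Osmolovskii, N.P.: Conditions of high order for a local minimum in problems with constraints. Russian Math. Surveys **33**(6), 97–168 (1978)
15. Luu, D.V., Kien, P.T.: On higher-order conditions for strict efficiency. Soochow J. Math. **33**, 17–31 (2007)
16. Rahmo, E.-D., Stasiak, A., Studniarski, M.: Lower and upper Ginchev derivatives of vector functions and their applications to multiobjective optimization. Optim. Lett. **8**, 653–667 (2014)
17. Rahmo, E.-D., Studniarski, M.: Higher-order conditions for strict local Pareto minima in terms of generalized lower and upper directional derivatives. J. Math. Anal. Appl. **393**, 212–221 (2012)
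18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Stasiak, A., Studniarski, M.: Higher-order conditions for strict local Pareto minima for problems with partial order introduced by a polyhedral cone. J. Appl. Anal. **24** (2018). doi:10.1515/jaa-2018-0005
20. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. **24**, 1044–1049 (1986)
21. Tret'yakov, A.A., Marsden, J.E.: Factor-analysis of nonlinear mappings: $p$-regularity theory. Commun. Pure Appl. Anal. **2**, 425–445 (2003)
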